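# Misspecification Bounds for Stitched Graphical Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Stitching turns a cross-covariance on $n$ knots into a graphical Gaussian process that keeps the marginals and the cross-covariances along the edges of a graph. We bound its worst-case error on the knots when the true covariance is within a factor $e^{\epsilon}$, $\epsilon\le1$, of some graphical one in the positive-definite order. For a connected decomposable graph and $n\ge2$, the worst bias for an excluded pair of variables has exact order $\min\{1,\epsilon\log(2m)\}$, where $m$ counts the minimal separators of the pair. For decomposable graphs and enough knots, a branching number determines the uniform relative error up to logarithmic factors. For every fixed non-decomposable graph this error, truncated at one, has exact order $\min(1,\epsilon n^{1/2})$. Stitching is therefore within a constant factor of the best graphical approximation, uniformly in the knots, exactly when the graph is decomposable. These lower bounds allow any Matérn marginals but use general cross-covariances. On a family of trees we also give separable Matérn examples in which retaining the marginals alone forces the worst-case order of error.

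## 1 Introduction

Let $w(s)=(w_1(s),\ldots,w_q(s))^{\mathrm T}$ be a centred Gaussian process (GP) with cross-covariance $C$, and let $\mathcal G=(\mathcal V,E)$ be a graph on the $q$ variables. Dey et al. (2022) call $w$ a *graphical Gaussian process* (GGP) if each non-adjacent pair of component processes is conditionally independent given the others. Their *stitching* construction applies covariance selection (Dempster, 1972) on a finite set of knots and then adds independent residual processes. The result is a GGP with the marginals of $C$.

When the graph is chosen for dimension reduction, it will seldom be exactly right. Dey et al. (2022) give two guarantees for this case. Covariance selection is optimal in Kullback–Leibler divergence (their Theorem 1), and the estimating equations for retained parameters are unbiased on decomposable graphs (their Proposition 1). Their supplement reports bias for excluded edges and leaves the problem of bounding it open. If all variances under $C$ are within a factor $e^\epsilon$ of those under a graphical model, Kullback–Leibler optimality on $n$ knots gives an error of order $\epsilon(nq)^{1/2}$, which is uninformative for large designs.

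Later work extends covariance selection to partially separable functional data (Dey et al., 2023) and to kernels on junction-tree domains (Waghmare & Panaretos, 2023). Peruzzi (2026) and Chen et al. (2026) study stationary GGPs with flexible marginals that need no knots. Optimality results for sparse inverse Cholesky factors use trace and determinant criteria (Schäfer et al., 2021; Kaminetz & Webber, 2026). Closest in spirit is Boix-Adserà et al. (2021), who show that maximum likelihood for tree Ising models can fail under slight misspecification because it selects the wrong tree. Here the graph is given. We know of no earlier bound for stitching that improves on the order $\epsilon(nq)^{1/2}$, and of no matching lower bound.

We determine how far this order can be improved. On decomposable graphs the dependence on $n$ disappears. We find the exact order of the bias for each excluded pair when $n\ge2$, and the order of the uniform error up to a factor $\log^2(2q)$ when $n$ is large enough. On every non-decomposable graph the factor $n^{1/2}$ in the uniform error cannot be removed. Decomposability, adopted by Dey et al. (2022) for computation, is thus also the exact condition for robustness in this sense. Finally, on trees made of equal legs, we show that giving up the edge cross-covariances does not help as long as the marginals are retained.

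## 2 Method

### 2.1 Stitching under misspecification

Fix a set $\mathcal L$ of $n$ knots and identify a cross-covariance with its $nq\times nq$ matrix on $\mathcal L$, partitioned into $n\times n$ blocks. The pair $(i,j)$ is *retained* if $i=j$ or $(i,j)\in E$, and *excluded* otherwise. A symmetric matrix is *sparse* if its excluded blocks vanish and *hollow* if its retained blocks vanish. A positive-definite (p.d.) matrix is *graphical* if its inverse is sparse.

**Lemma 1 (Dempster, 1972).** *For each p.d. $C$ there is a unique graphical $M$ such that $C-M$ is hollow.*

This $M$ is the covariance of the stitched process on $\mathcal L$. We compare p.d. matrices in the metric of Thompson (1963),
$$\Delta(C,M)=\sup_{a\ne0}\left|\log\frac{a^{\mathrm T}Ca}{a^{\mathrm T}Ma}\right|.$$
If $\Delta(C,M)=r$, the mean squared error that $M$ reports for any linear predictor is correct within a factor $e^r$, and cokriging under $M$ is within a factor $e^{2r}$ of optimal. Also, since $\pm(C-M)\preceq(e^r-1)C$,
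$$|a^{\mathrm T}(C-M)b|\le(e^r-1)\,(a^{\mathrm T}Ca)^{1/2}(b^{\mathrm T}Cb)^{1/2}.\tag{1}$$

**Definition 1.** For $0<\epsilon\le1$, let $\mathcal C_n(\epsilon)$ be the set of p.d. $C$ with $\Delta(C,N)<\epsilon$ for some graphical $N$. The *uniform error* of stitching and its *bias* for an excluded pair $(i,j)$ are
$$U_n(\epsilon)=\sup_{C\in\mathcal C_n(\epsilon)}\min\{1,\Delta(C,M)\},\qquad
B^{ij}_n(\epsilon)=\sup_{C\in\mathcal C_n(\epsilon)}\ \max_{s,s'\in\mathcal L}\frac{|M_{ij}(s,s')-C_{ij}(s,s')|}{\{C_{ii}(s,s)C_{jj}(s',s')\}^{1/2}}.$$

By (1), $B^{ij}_n\le2U_n$. Setting one excluded entry of the identity matrix and its transpose to $\epsilon/2$ shows that, whenever $(i,j)$ is excluded,
$$U_n(\epsilon)\ge\epsilon/2,\qquad B^{ij}_n(\epsilon)\ge\epsilon/2.\tag{2}$$

Neither supremum changes if we prescribe the marginals, for example as Matérn with variable-specific parameters. Indeed, an invertible transformation of each $w_i(\mathcal L)$ preserves $\Delta$ and commutes with stitching. With Cholesky factors it can produce any marginal while only rescaling one chosen coordinate. Applying the same predictive-process extension (Dey et al., 2022, equation (2)) to $C$, $M$ and $N$ then gives processes on the whole domain. The last two are GGPs, and the distances are unchanged.

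### 2.2 Reduction to a projection

Write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For graphical $N$, let $\Gamma_N$ be the orthogonal projection of the symmetric matrices, under the trace inner product, onto
$$\mathcal Z_N=\{N^{-1/2}DN^{-1/2}:D\text{ hollow}\}.$$
Norms of such maps are those induced by the spectral norm. Let $\Lambda=\sup_N\|I-\Gamma_N\|$. All proofs are in the supplement, and $c$ denotes a positive absolute constant.

**Lemma 2.** *For every graph, $U_n(\epsilon)\le5\Lambda\epsilon\le5\epsilon(nq)^{1/2}$.*

Lower bounds on $U_n$ apply to more than stitching.

**Proposition 1.** *Let $\Psi(C)$ be any p.d. approximation, graphical or not, that depends only on the retained blocks of $C$. Then $\sup_{C\in\mathcal C_n(\epsilon)}\Delta\{C,\Psi(C)\}\ge U_n(\epsilon)/2$.*

## 3 Decomposable variable graphs

### 3.1 Bias for excluded edges

A *minimal $(i,j)$-separator* is an inclusion-minimal subset of $\mathcal V\setminus\{i,j\}$ that meets every path from $i$ to $j$. In a decomposable graph all such sets are complete (Dirac, 1961). This is the only property we need.

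**Theorem 1.** *Let $(i,j)$ be an excluded pair joined by a path in $\mathcal G$. Suppose that it has $m$ minimal separators, all of them complete. Then, for $n\ge2$,*
$$\frac1{16\pi}\min\{1,\epsilon\log(2m+1)\}\le B^{ij}_n(\epsilon)\le\min\{2,\,30\,\epsilon\log_2(2m)\}.$$
*The upper bound also holds for $n=1$.*

The order does not depend on the number of knots or on the clique sizes, and no condition on the strength of dependence is needed. For a spatial time series with an AR(1) graph, the worst bias at lag $h\ge2$ has order $\min(1,\epsilon\log h)$.

### 3.2 Uniform error

Small biases in many pairs can add up in a linear combination of the variables. Say that two vertex sets *touch* if they intersect or are joined by an edge.

**Definition 2.** The *branching number* $\beta$ of $\mathcal G$ is the largest $k$ for which there are vertices $z_1,\ldots,z_k$ and pairwise touching nonempty connected sets $A_1,\ldots,A_k$ such that $z_a$ touches $A_b$ if and only if $a\ne b$.

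This is a relative of the asteroidal triples of Lekkerkerker & Boland (1962). Interval graphs have $\beta\le2$: if two of the $z_a$ lay on the same side of their sets, one of them would miss both sets. Autoregressive graphs and the factor-model graphs of Dey et al. (2022) are interval graphs. In contrast, a tree with $k$ legs of length two has $\beta\ge k$.

**Theorem 2.** *If $\mathcal G$ is decomposable and not complete, then*
$$c\min\{1,\epsilon\min(n,\beta)^{1/2}\}\le U_n(\epsilon)\le30\,\epsilon\,\beta^{1/2}\log_2^2(2q).$$

All trees on $q$ vertices have the same computational cost under stitching. Their sensitivity to misspecification nevertheless ranges from at most polylogarithmic in $q$ to order $q^{1/2}$.

### 3.3 Retaining only the marginals

Under Kullback–Leibler loss, retaining the marginals costs nothing, because the optimal GGP retains them anyway. Under $\Delta$ this constraint alone can account for the full order of the error. Let $\mathcal T_{k,\ell}$ be the tree formed by attaching $k\ge1$ paths of $2\ell\ge2$ vertices each to a common centre, and put
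$$r_0=\min\{1/10,\ \epsilon k^{1/2}\log(\ell+1)/300\}.$$

**Theorem 3.** *Let $\mathcal G=\mathcal T_{k,\ell}$ and let $\rho$ be a Matérn correlation function on $\mathbb R^d$. There is a p.d. $q\times q$ matrix $\Sigma$ such that $C(s,s')=\rho(s-s')\Sigma$ belongs to $\mathcal C_n(\epsilon)$ on every set of knots and has the following properties.*

(a) *On every set of knots, every graphical $M'$ with the diagonal blocks of $C$ satisfies $\Delta(C,M')\ge r_0$.*

(b) *If $M'$ is the cross-covariance of a stationary GGP on $\mathbb R^d$ with the marginals of $C$, then the supremum of $\Delta(C,M')$ over finite sets of locations is at least $r_0$.*

*Conversely, $U_n(\epsilon)\le r_0/c$ for every $n$.*

On these trees, stitching is therefore optimal in the worst case, up to a constant, among all marginal-retaining graphical approximations on the knots. With $\ell=1$, a misspecification of order $q^{-1/2}$ already causes an error of constant order. Part (b) covers the optimal GGP of Dey et al. (2022) and every other stationary construction that keeps the marginals.

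## 4 Non-decomposable variable graphs

Let $\mathcal G_{10}$ consist of two cliques $\{0,1,2,3,4\}$ and $\{0',1',2',3',4'\}$, together with the edges $(a,b')$ for all $a,b\in\{1,2,3,4\}$ with $|a-b|\ne2$.

**Theorem 4.** (a) *If $\mathcal G$ is not decomposable, then for all $n\ge1$,*
$$c\min(1,\epsilon n^{1/2})\le U_n(\epsilon)\le\min\{1,5\epsilon(nq)^{1/2}\}.$$
(b) *For the pair $(0,0')$ of $\mathcal G_{10}$, the bias has exact order $\min(1,\epsilon n^{1/2})$.*

**Corollary 1.** *The ratio $U_n(\epsilon)/\epsilon$ is bounded over all $n$ and $0<\epsilon\le1$ if and only if $\mathcal G$ is decomposable.*

Four variables on a cycle suffice. However small $\epsilon$ is, about $\epsilon^{-2}$ knots allow an error of constant order. Part (b) shows that the completeness hypothesis of Theorem 1 cannot simply be dropped. Table 1 collects the results.

*Table 1. Worst-case errors of stitching, truncated at one.*

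| Setting | Quantity | Order |
|---|---|---|
| Connected pair with $m$ minimal separators, all complete; $n\ge2$ | Bias | $\epsilon\log(2m)$ |
| Decomposable, not complete; $n\ge\beta$ | Uniform error | $\epsilon\beta^{1/2}$, within a factor $\log^2(2q)$ |
| $\mathcal T_{k,\ell}$ | Uniform error | $\epsilon k^{1/2}\log(\ell+1)$ |
| Fixed non-decomposable graph | Uniform error | $\epsilon n^{1/2}$ |

## 5 Discussion

Embedding a graph in a decomposable one is usually regarded as a computational device. Corollary 1 shows that it also removes the dependence of the worst-case error on the number of knots.

Our bounds concern population covariances and do not include sampling error. The lower bounds use strongly dependent variables. Except in Theorem 3, their cross-covariances need not be stationary, so better rates may hold within a fixed parametric family. We have not closed the logarithmic gap in Theorem 2, although Theorem 1 shows that one logarithm is necessary. Nor have we classified the pairs with an incomplete minimal separator whose bias is $O(\epsilon)$ uniformly in $n$.

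## References

Boix-Adserà, E., Bresler, G. & Koehler, F. (2021). Chow-Liu++: optimal prediction-centric learning of tree Ising models. arXiv:2106.03969.

Chen, B., Yarger, D. & Bhadra, A. (2026). Penalized likelihood inference in highly multivariate sparse spectral graphical Gaussian processes. arXiv:2611.00467.

Dahlhaus, R. (2000). Graphical interaction models for multivariate time series. *Metrika* **51**, 157–172.

Dempster, A. P. (1972). Covariance selection. *Biometrics* **28**, 157–175.

Dey, D., Banerjee, S., Lindquist, M. & Datta, A. (2023). Graph-constrained analysis for multivariate functional data. arXiv:2209.06294.

Dey, D., Datta, A. & Banerjee, S. (2022). Graphical Gaussian process models for highly multivariate spatial data. *Biometrika* **109**, 993–1014.

Dilworth, R. P. (1950). A decomposition theorem for partially ordered sets. *Ann. Math.* **51**, 161–166.

Dirac, G. A. (1961). On rigid circuit graphs. *Abh. Math. Sem. Univ. Hamburg* **25**, 71–76.

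Gilbert, J. R., Rose, D. J. & Edenbrandt, A. (1984). A separator theorem for chordal graphs. *SIAM J. Alg. Disc. Meth.* **5**, 306–313.

Kaminetz, E. & Webber, R. J. (2026). Everything is Vecchia: unifying low-rank and sparse inverse Cholesky approximations. arXiv:2603.05709.

Kwapień, S. & Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* **34**, 43–68.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Lekkerkerker, C. G. & Boland, J. C. (1962). Representation of a finite graph by a set of intervals on the real line. *Fund. Math.* **51**, 45–64.

Peruzzi, M. (2026). Partial correlation networks of Gaussian processes. arXiv:2604.09953.

Schäfer, F., Katzfuss, M. & Owhadi, H. (2021). Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM J. Sci. Comput.* **43**, A2019–A2046.

Thompson, A. C. (1963). On certain contraction mappings in a partially ordered vector space. *Proc. Amer. Math. Soc.* **14**, 438–443.

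Waghmare, K. G. & Panaretos, V. M. (2023). The positive-definite completion problem. arXiv:2309.10143.

---

# Supplementary Materials

## S1 Proofs

Write $a\circ b=ab^{\mathrm T}+ba^{\mathrm T}$, and abbreviate $w(\mathcal L)$ to $w$. We use the global Markov property: under a graphical covariance, separation in the graph implies conditional independence (Lauritzen, 1996).

### S1.1 General bounds

*Proof of Lemma 2.* The map from a sparse p.d. matrix to the retained blocks of its inverse $M$ has an invertible derivative, because $\operatorname{tr}(SMSM)>0$ for sparse $S\ne0$. Hence the stitched matrix depends smoothly on $C$.

Let $\Delta(C,N)<\epsilon$ with $N$ graphical, and let $M_t$ be obtained by stitching $N+t(C-N)$. Then $\dot M_t-(C-N)$ is hollow and $M_t^{-1}\dot M_tM_t^{-1}$ is sparse. These two facts say that
$$M_t^{-1/2}\dot M_tM_t^{-1/2}=(I-\Gamma_{M_t})\{M_t^{-1/2}(C-N)M_t^{-1/2}\}.$$
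Let $r(t)$ be the integral over $[0,t]$ of the norm of the left side. Then $\Delta(M_t,N)\le r(t)$, so
$$\pm(C-N)\preceq2\epsilon N\preceq2\epsilon e^{r(t)}M_t.$$
Thus $\dot r\le2\Lambda\epsilon e^r$, and $e^{-r(1)}\ge1-2\Lambda\epsilon$. If $\Lambda\epsilon\le1/4$, this gives $r(1)\le4\Lambda\epsilon$, and so $\Delta(C,M)\le5\Lambda\epsilon$ because $\Lambda\ge1$. Otherwise $5\Lambda\epsilon>1$ and there is nothing to prove. Finally,
$$\|(I-\Gamma_N)Z\|\le\|Z\|_F\le(nq)^{1/2}\|Z\|.\qquad\square$$

*Proof of Proposition 1.* If $C\in\mathcal C_n(\epsilon)$, then $M\in\mathcal C_n(\epsilon)$ and $\Psi(M)=\Psi(C)$. Apply the triangle inequality. $\square$

### S1.2 The projection on a decomposable graph

Fix a graphical $N$. Let $V_v$ be the span of the $v$th block of columns of $N^{-1/2}$, and let $P(A)$ be the orthogonal projection onto $\sum_{v\in A}V_v$. The spaces $V_v$ are linearly independent, and $V_u\perp V_v$ for excluded pairs. Hence $P$ is monotone, and it is additive over sets that do not touch.

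The space $\mathcal Z_N$ is spanned by the $a\circ b$ with $a\in V_u$, $b\in V_v$ and $(u,v)$ excluded. Restricting $u$ and $v$ to an induced subgraph defines a space $\mathcal Z$ and a projection $\Gamma$ for that subgraph. The next lemma applies to these as well.

A decomposable graph has a *perfect numbering*, in which the set $\mathrm{pa}(v)$ of earlier neighbours of each $v$ is complete. The numbering can begin with any given complete set (Lauritzen, 1996, Ch. 2). The set $\mathrm{pa}(v)$ separates $v$ from all other earlier vertices, since the highest vertex of a shortest offending path could be bypassed. Put
$$Q_v=P(\{u\ge v\})-P(\{u>v\}),\qquad R_v=P(\mathcal V\setminus\mathrm{pa}(v))-P(\{u\ge v\}).$$
The $Q_v$ are mutually orthogonal projections.

**Lemma S1.** *We have $\Gamma Z=\sum_v(Q_vZR_v+R_vZQ_v)$. If $\mathrm{pa}(v+1)\subseteq\mathrm{pa}(v)\cup\{v\}$, then $R_v\preceq R_{v+1}$, with equality when the two sets are equal.*

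*Proof.* Let $X$ be the component of $v$ in $\mathcal G-\mathrm{pa}(v)$, and let $Y$ be the union of the other components. Since $X\subseteq\{u\ge v\}$, additivity gives
$$Q_v=P(X)-P(X\setminus\{v\}),\qquad R_v=P(Y)-P(Y\cap\{u>v\}).$$
So $a\circ b\in\mathcal Z$ whenever $a\in\operatorname{ran}Q_v$ and $b\in\operatorname{ran}R_v$. As $R_v\preceq\sum_{u<v}Q_u$, the spaces spanned by these matrices are orthogonal for different $v$. Their dimensions $n^2\{v-1-|\mathrm{pa}(v)|\}$ sum to $\dim\mathcal Z$, which proves the formula.

The display also gives $R_v=P(\mathcal V\setminus(\mathrm{pa}(v)\cup\{v\}))-P(\{u>v\})$, which proves the second claim. $\square$

The following is the dyadic argument of Rademacher and Menshov, as used for triangular truncation by Kwapień & Pełczyński (1970).

**Lemma S2.** *Let $Q_v$ be mutually orthogonal projections. Let $R_v$ be projections whose nonzero values lie in $k$ increasing chains of at most $m$ members each. Then $\|\sum_vQ_vZR_v\|\le k^{1/2}\log_2(2m)\|Z\|$.*

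*Proof.* First let $k=1$. After merging terms with equal $R_v$, we may assume $0=R_0\preceq R_1\preceq\cdots\preceq R_m$. With $v_t=2^t\lfloor v/2^t\rfloor$, write
$$R_v=\sum_{0\le t\le\log_2m}(R_{v_t}-R_{v_{t+1}}).$$
For fixed $t$, the distinct nonzero differences are mutually orthogonal projections. Grouping the terms by this difference gives a sum of operators with orthogonal initial spaces and orthogonal ranges, so its norm is at most $\|Z\|$. Now sum over $t$. For general $k$, the contributions of different chains have orthogonal ranges. $\square$

### S1.3 Constructing examples

The first two lemmas move examples to a given graph. The third produces an example from linear data.

**Lemma S3.** *Let $T$ be an $r\times nq$ matrix of rank $r$, and let $C,M,N$ be p.d. $r\times r$ matrices. Suppose that $T^{\mathrm T}M^{-1}T$ and $T^{\mathrm T}N^{-1}T$ are sparse, that $C-M=TDT^{\mathrm T}$ with $D$ hollow, and that $\Delta(C,N)<\epsilon$. Then there are $C_\tau\in\mathcal C_n(\epsilon)$, with stitched matrices $M_\tau$, such that $TC_\tau T^{\mathrm T}\to C$ and $TM_\tau T^{\mathrm T}\to M$ as $\tau\to0$.*

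*Proof.* Put $M_\tau=(T^{\mathrm T}M^{-1}T+\tau^2I)^{-1}$, define $N_\tau$ in the same way, and let $C_\tau=M_\tau+D$. Both $M_\tau$ and $N_\tau$ are graphical. Let the rows of $J$ be an orthonormal basis of $\ker T$. In the coordinates $(Tw,\tau Jw)$, the three matrices converge to $M\oplus I$, $N\oplus I$ and $C\oplus I$. So for small $\tau$, $C_\tau$ is p.d. and $\Delta(C_\tau,N_\tau)<\epsilon$. By Lemma 1, stitching $C_\tau$ gives $M_\tau$. $\square$

**Lemma S4.** *Let $A_1,\ldots,A_p$ be nonempty connected sets in $\mathcal G$, with each vertex in at most $h$ of them. Let $\mathcal H$ be the graph on $\{1,\ldots,p\}$ that joins $a$ and $b$ when $A_a$ and $A_b$ touch. If $n\ge hn'$, then $U_n(\epsilon)$ for $\mathcal G$ is at least $U_{n'}(\epsilon)$ for $\mathcal H$.*

*Proof.* For each $a$ and each $v\in A_a$, reserve a separate subvector $w_{v,a}$ of $w_v$ of length $n'$. Unused coordinates will be independent standard normal. Choose a rooted spanning tree of each $A_a$. As new coordinates take $y_a$, the subvector at the root, and $\xi=(w_{u,a}-w_{v,a})/\tau$ for each tree edge $(u,v)$.

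Given a sparse p.d. $K$ on $\mathcal H$, consider the quadratic form
$$\sum_ay_a^{\mathrm T}K_{aa}y_a+2\sum_{\{a,b\}\in E(\mathcal H)}w_{u,a}^{\mathrm T}K_{ab}w_{v,b}+\sum\|\xi\|^2,$$
where for each edge of $\mathcal H$ we choose equal or adjacent vertices $u\in A_a$ and $v\in A_b$. This form is sparse on $\mathcal G$. In the coordinates $(y,\xi)$ it converges to $K\oplus I$ as $\tau\to0$.

Now take $C,M,N$ on $\mathcal H$ as in Definition 1. The construction with $K=M^{-1}$ and $K=N^{-1}$ gives graphical $M_\tau$ and $N_\tau$ for small $\tau$. Let $C_\tau=M_\tau+D$, where $D$ has the block $(C-M)_{ab}$ between every $w_{u,a}$ and $w_{v,b}$. Then $D$ is hollow on $\mathcal G$, and it equals $(C-M)\oplus0$ in the new coordinates. Hence $M_\tau$ is the stitched version of $C_\tau$, while $\Delta(C_\tau,N_\tau)\to\Delta(C,N)$ and $\Delta(C_\tau,M_\tau)\to\Delta(C,M)$. $\square$

**Lemma S5.** *Let $T$ be $r\times nq$ with $r\le5k$, let $H$ be symmetric, and let $W=TDT^{\mathrm T}$ with $D$ hollow. Suppose that $T^{\mathrm T}T$ and $T^{\mathrm T}HT$ are sparse, that $\|H+W\|\le2$, and that $x^{\mathrm T}Wy\ge k^{1/2}$ with $\|x\|,\|y\|\le1$. Put $\delta=\min\{\epsilon/4,1/(240k^{1/2})\}$.*

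*Then there is $C\in\mathcal C_n(\epsilon)$ under which $x^{\mathrm T}Tw$ and $y^{\mathrm T}Tw$ have variances at most $2$, and stitching changes their covariance by at least $\delta k^{1/2}/3$. In particular, $U_n(\epsilon)\ge c\min(1,\epsilon k^{1/2})$.*

*Proof.* After compressing $H$, $x$ and $y$ to the range of $T$, we may assume that $T$ has rank $r$. Let $\mathcal Z=\{TD'T^{\mathrm T}:D'\text{ hollow}\}$, and let $\Pi$ be the orthogonal projection onto
$$\mathcal Z^\perp=\{X:T^{\mathrm T}XT\text{ is sparse}\}.$$
This space contains $I$ and $H$. Put $C^0=I+\delta(H+W)$, so that $\Delta(C^0,I)<4\delta\le\epsilon$. With $z=2\delta(5k)^{1/2}\le1/8$, the orthogonality of $H$ and $W$ gives $\|\delta H\|_F\le z$.

Write $\phi(X)=X^2(I-X)^{-1}$. On the ball $\|X\|_F\le2z$ in $\mathcal Z^\perp$ we have $\|\phi(X)\|_F\le6z^2\le z$. So $X\mapsto\delta H-\Pi\phi(X)$ maps the ball into itself and has a fixed point $X$ by Brouwer's theorem. Let
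$$M^0=(I-X)^{-1}=I+X+\phi(X).$$
Its inverse lies in $\mathcal Z^\perp$, and
$$C^0-M^0=\delta W-(I-\Pi)\phi(X)\in\mathcal Z.$$
As $6z^2=120\delta^2k\le\delta k^{1/2}/2$, we obtain $x^{\mathrm T}(C^0-M^0)y\ge\delta k^{1/2}/2$. Also $\|C^0\|<2$. Apply Lemma S3 to $(C^0,M^0,I)$. The last claim follows from (1). $\square$

### S1.4 Proof of Theorem 1

We first record the order structure of the separators. It is of a standard kind, and we include the proof.

**Lemma S6.** *Put $S_0=\{i\}$ and $S_{m+1}=\{j\}$. The minimal separators can be listed as $S_1,\ldots,S_m$ so that:*

(i) *for $r<t<r'$, the set $S_t$ contains $S_r\cap S_{r'}$ and separates $S_r\setminus S_t$ from $S_{r'}\setminus S_t$;*

(ii) *$S_t\cup S_{t+1}$ is complete for $0\le t\le m$.*

*Proof.* For a minimal separator $S$, let $X_S$ and $Y_S$ be the components of $i$ and $j$ in $\mathcal G-S$. By minimality, each has neighbourhood exactly $S$. Another minimal separator $S'$ is complete, so it misses $X_S$ or $Y_S$.

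In the first case $X_S\subseteq X_{S'}$. This gives $S\subseteq X_{S'}\cup S'$, then $Y_{S'}\subseteq Y_S$, and finally $S'\subseteq Y_S\cup S$. The second case gives the same relations with $S$ and $S'$ exchanged. Listing the separators by increasing $X_S$ proves (i). Write $X_t$ and $Y_t$ for the components belonging to $S_t$, and put $X_0=Y_{m+1}=\emptyset$.

Suppose that $a\in S_t\setminus S_{t+1}$ and $b\in S_{t+1}\setminus S_t$ are not adjacent. The connected sets $X_t\cup\{a\}\ni i$ and $Y_{t+1}\cup\{b\}\ni j$ then do not touch. Their complement contains some minimal separator $S_r$, for which $a\in X_r$ and $b\in Y_r$. The first relation forces $r>t$ and the second forces $r<t+1$, a contradiction. $\square$

*Upper bound.* Let $\mathcal G'$ be the subgraph induced by $\bigcup_tS_t$. By Lemma S6, each of its vertices lies in $S_t$ for an interval of indices $t$. Two of its vertices either lie in a common complete set $S_t\cup S_{t+1}$ or are separated in $\mathcal G$ by some $S_t$. Hence the restrictions of $N$ and $M$ to $\mathcal G'$ are graphical, and restriction commutes with stitching.

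Number the vertices of $\mathcal G'$ in order of first appearance. If $v$ first appears in $S_{t+1}$, then $\mathrm{pa}(v)$ consists of $S_t$ and the earlier vertices of $S_{t+1}$. This numbering is perfect, and by Lemma S1 the $R_v$ form a chain with at most $m$ nonzero values. Lemma S2 gives $\|\Gamma\|\le2\log_2(2m)$, so $\Lambda\le3\log_2(2m)$ on $\mathcal G'$. Now use Lemma 2 and $B^{ij}_n\le2U_n$ on $\mathcal G'$.

*Lower bound on a path.* Consider the path $0,1,\ldots,p$ with $p=m+1$. We use $2\times2$ blocks, regarded as complex numbers. Put $\lambda=\log(2m+1)$, $\delta=\min(\epsilon,1/\lambda)/2$ and $\alpha=1-1/p$. Define
$$g(\theta)=\frac{1-\alpha^2}{2\pi(1-2\alpha\cos\theta+\alpha^2)},\qquad
C_{tt'}=\int_{-\pi}^{\pi}e^{\mathrm i(t-t')\theta}(1+\delta\operatorname{sign}\theta)\,g(\theta)\,d\theta .$$
Omitting the term in $\delta$ gives the graphical matrix $N_{tt'}=\alpha^{|t-t'|}$. Thus $\Delta(C,N)\le-\log(1-\delta)<\epsilon$. We have $C_{tt}=1$ and $C_{t+1,t}=\alpha+\mathrm i\delta\gamma$, where
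$$\gamma=\int_{-\pi}^\pi|\sin\theta|\,g(\theta)\,d\theta=\frac{1-\alpha^2}{\pi\alpha}\,\lambda .$$
By the Markov property, stitching gives $M_{p0}=(\alpha+\mathrm i\delta\gamma)^p$.

Let $u=p\delta\gamma/\alpha=\delta\lambda(1+\alpha)/(\pi\alpha^2)$, which lies in $[2\delta\lambda/\pi,1]$. The modulus of $M_{p0}$ is at least $\alpha^p\ge1/4$, and its argument $p\arctan(u/p)$ lies in $[\pi u/4,u]$. Hence $\operatorname{Im}M_{p0}\ge u/8\ge\delta\lambda/(4\pi)$, whereas $|\operatorname{Im}C_{p0}|\le\delta$. The bias is at least $\delta\lambda/(4\pi)-\delta$.

*Transfer to $\mathcal G$.* As in additive secret sharing, we represent the $t$th variable of the path by a sum over $S_t$. Let $(Tw)_t$ be the first two coordinates of $\sum_{v\in S_t}w_v$, for $0\le t\le p$. By Lemma S6(ii), $T^{\mathrm T}KT$ is sparse for every block tridiagonal $K$.

Let $\chi_v\in\mathbb R^{p+1}$ be the indicator of the interval $\{t:v\in S_t\}$, and let $e_0,\ldots,e_p$ be the standard basis. Consecutive sets $S_t$ are not nested. So for each $r$ there is a vertex $a_r$ whose interval ends at $r$, and a vertex $b_r$ whose interval starts at $r$. By triangularity,
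$$e_t\in\operatorname{span}\{\chi_{a_r}:r\le t\},\qquad e_{t'}\in\operatorname{span}\{\chi_{b_{r'}}:r'\ge t'\}.$$
In particular, $T$ has full row rank. When $r'\ge r+2$, the pair $(a_r,b_{r'})$ is excluded by Lemma S6(i). Therefore every matrix that is hollow on the path equals $TDT^{\mathrm T}$ for some $D$ that is hollow on $\mathcal G$.

Since $(Tw)_0$ and $(Tw)_p$ are coordinates of $w_i$ and $w_j$, Lemma S3 gives $B^{ij}_n\ge\delta\lambda/(4\pi)-\delta$. By (2), also $B^{ij}_n\ge\delta$. Adding the two inequalities gives $B^{ij}_n\ge\delta\lambda/(8\pi)$. $\square$

### S1.5 Proof of Theorem 2

*Upper bound.* A decomposable graph has a complete set $K$ such that every component of $\mathcal G-K$ has at most $q/2$ vertices (Gilbert et al., 1984). Take a perfect numbering that begins with $K$. Let $\Gamma'$ be the projection for $\mathcal G-K$, and let $\Gamma_a$ be the projections for its components $X_a$. Then
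$$\Gamma'Z=\sum_{a\ne b}P(X_a)ZP(X_b)+\sum_a\Gamma_aZ.$$
The first sum has norm at most $2\|Z\|$ and the second is block diagonal. So $\|\Gamma'\|\le2+\max_a\|\Gamma_a\|$.

For $v\notin K$, let $A_v$ be the component of $\mathcal G-\mathrm{pa}(v)$ that contains $K\setminus\mathrm{pa}(v)$, with $A_v=\emptyset$ if $K\subseteq\mathrm{pa}(v)$. Apply Lemma S1 to $\mathcal G$ and to $\mathcal G-K$, and subtract. The other components of $\mathcal G-\mathrm{pa}(v)$ cancel, leaving
$$\Gamma Z-\Gamma'Z=F+F^{\mathrm T},\qquad F=\sum_{v\notin K}Q_vZ\{P(A_v)-P(A_v\setminus K)\}.\tag{S1}$$

Suppose that $A_{v_1},\ldots,A_{v_k}$ are nonempty and that none contains another. They touch pairwise because each meets $K$. The vertex $v_a$ does not touch $A_{v_a}$, because $\mathrm{pa}(v_a)$ separates it from the earlier vertices. For $b\ne a$, the connected set $A_{v_b}$ touches $A_{v_a}$ without being contained in it. It must therefore meet $\mathrm{pa}(v_a)$, and so it touches $v_a$. Thus $k\le\beta$.

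A finite partially ordered set with no antichain larger than $\beta$ is a union of $\beta$ chains (Dilworth, 1950). Both $P(A_v)$ and $P(A_v\setminus K)$ increase along a chain of the sets $A_v$. Lemma S2 and (S1) now give
$$\|\Gamma\|\le\max_a\|\Gamma_a\|+2+4\beta^{1/2}\log_2(2q).$$
The branching number does not increase on induced subgraphs, and $\Gamma=0$ for a single vertex. After at most $\log_2q$ iterations we obtain $\Lambda\le6\beta^{1/2}\log_2^2(2q)$. Apply Lemma 2.

*Lower bound.* Let $k=\min(n,\beta)$, and take $A_b$ and $z_b$, $1\le b\le k$, as in Definition 2. Let $\mathcal H$ be the graph of Lemma S4 for the $2k$ sets $A_b$ and $\{z_b\}$. Its excluded pairs are the $(A_b,z_b)$ and possibly some pairs $(z_a,z_b)$.

We use scalar blocks on $\mathcal H$. Let $x,e_1,\ldots,e_k,f_1,\ldots,f_k$ be an orthonormal basis of $\mathbb R^{2k+1}$. Give $T$ the column $x+e_b$ at $A_b$ and the column $f_b$ at $z_b$. Put
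$$W=\sum_b(e_b+x)\circ f_b,\qquad H=\sum_b(e_b-x)\circ f_b,\qquad y=k^{-1/2}\sum_bf_b .$$
Then $W=TDT^{\mathrm T}$ with $D$ hollow, and $T^{\mathrm T}T$ is sparse. So is $T^{\mathrm T}HT$, since $(x+e_b)^{\mathrm T}Hf_b=0$ and $f_a^{\mathrm T}Hf_b=0$. Finally, $\|H+W\|=2$ and $x^{\mathrm T}Wy=k^{1/2}$.

Lemma S5 therefore applies on $\mathcal H$. As $z_b\notin A_b$, each vertex of $\mathcal G$ lies in at most $k\le n$ of the $2k$ sets, and Lemma S4 completes the proof. $\square$

### S1.6 Proof of Theorem 3

*Construction.* Call the variable at the centre $y$, and call those along leg $b$, moving outwards, $x_{b1},z_{b1},\ldots,x_{b\ell},z_{b\ell}$. With $z_{b0}=y$, set
$$x_{bt}=z_{b,t-1}+\ell^{-1/2}\eta_{bt},\qquad z_{bt}=x_{bt}+\tau\zeta_{bt},$$
where $\delta=\epsilon/2$ and $\tau=2\delta/(\pi\ell^{1/2})$. If $y$ and all the $\eta_{bt}$ and $\zeta_{bt}$ are independent standard normal, the covariance $\Sigma_0$ of the variables is graphical. Define $\Sigma$ by changing only the covariances
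$$\operatorname{cov}(\zeta_{bt},\eta_{bs})=\delta h_{ts},\qquad h_{ts}=\frac1{\pi(t-s+1/2)} .$$
The matrix $(h_{ts})$ is Toeplitz with a symbol of modulus one, so its norm is at most one. Hence $\Delta(\Sigma,\Sigma_0)<\epsilon$, and $C\in\mathcal C_n(\epsilon)$ on every set of knots.

Under $\Sigma$ we have $\operatorname{var}(x_{bt})\le(1+\delta)(2+\ell\tau^2)\le4$ and $\operatorname{cov}(y,x_{bt})=1$. Moreover,
$$g_t:=\operatorname{cov}(x_{bt},\zeta_{bt})=\delta\ell^{-1/2}\sum_{s\le t}h_{ts}\ge\max\Big\{\tau,\ \frac{\delta\log(2t+1)}{\pi\ell^{1/2}}\Big\}.$$
Keeping only the terms with $t\ge\ell/2$ gives
$$\sum_{b,t}g_t^2\ge\frac{k\delta^2\log^2(\ell+1)}{2\pi^2}.\tag{S2}$$

*Part (a).* After transforming each variable by $\rho(\mathcal L,\mathcal L)^{-1/2}$, we may assume $C=\Sigma\otimes I_n$. The variables above are now $n$-vectors, and primes denote moments under $M'$. Suppose that $r=\Delta(C,M')\le1/10$, and let $\kappa=e^r-1\le2r$.

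Put $G_{bt}=\operatorname{cov}'(x_{bt},\zeta_{bt})$. The marginals of $x_{bt}$ and $z_{bt}$ are retained, so their difference is too:
$$\tau(G_{bt}+G_{bt}^{\mathrm T})+\tau^2\operatorname{var}'(\zeta_{bt})=(2\tau g_t+\tau^2)I_n .$$
Taking traces gives $\operatorname{tr}G_{bt}\ge n(g_t-\tau\kappa/2)\ge ng_t/2$, and hence $\|G_{bt}\|_F\ge n^{1/2}g_t/2$. By (1), $\|\operatorname{cov}'(y,x_{bt})-I_n\|\le2\kappa\le1/2$. Since $x_{bt}$ separates $y$ from $z_{bt}$,
$$\operatorname{cov}'(y,\zeta_{bt})=\operatorname{cov}'(y,x_{bt})\operatorname{var}'(x_{bt})^{-1}G_{bt},$$
and this matrix has Frobenius norm at least $n^{1/2}g_t/16$.

Under $C$, the vectors $y$ and $\zeta=(\zeta_{bt})$ are uncorrelated and have identity covariances. By (1), $\operatorname{cov}'(y,\zeta)$ has spectral norm at most $\kappa$, and it has $n$ rows. Therefore
$$n\kappa^2\ge\|\operatorname{cov}'(y,\zeta)\|_F^2\ge\frac n{256}\sum_{b,t}g_t^2.$$
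With (S2), this gives $r\ge\kappa/2\ge\epsilon k^{1/2}\log(\ell+1)/300$.

*Part (b).* Suppose that $\Delta(C,M')\le r$ on every finite set. Let $f>0$ be the spectral density of $\rho$, and let $F'$ be the spectral density matrix of $M'$, which exists because the marginals have spectral densities. The kernels $e^rC-M'$ and $M'-e^{-r}C$ are positive semidefinite, so by Cramér's theorem
$$e^{-r}\Sigma\preceq F'(\omega)/f(\omega)\preceq e^r\Sigma$$
for almost all $\omega$. The middle matrix has the diagonal of $\Sigma$. Its inverse vanishes at excluded pairs, by the spectral characterization of process-level conditional independence (Dahlhaus, 2000, Theorem 2.4; Dey et al., 2022). Representing its complex entries by real $2\times2$ blocks, part (a) with $n=2$ gives $r\ge r_0$.

*Converse.* Use (S1) with $K$ equal to the centre. The sets $A_v$ form one chain for each leg. On each leg, Lemmas S1 and S2 give $\|\Gamma_a\|\le2\log_2(4\ell)$. Hence $\|\Gamma\|\le2+(2+4k^{1/2})\log_2(4\ell)$, and the claim follows from Lemma 2 and $U_n\le1$. $\square$

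### S1.7 Proofs of Theorem 4 and Corollary 1

*Construction.* Let $x$ and $e_b,f_b,e'_b,f'_b$, $1\le b\le k$, be an orthonormal basis of $\mathbb R^{4k+1}$. Fix distinct angles $\theta_b\in(0,\pi/4)$. For small $h>0$, put $\theta'_b=\theta_b+h$, $\eta=\tan h$ and
$$u_b=\cos\theta_b\,e_b+\sin\theta_b\,f_b,\qquad v_b=-\sin\theta_b\,e_b+\cos\theta_b\,f_b .$$
Define $u'_b$ and $v'_b$ in the same way from $\theta'_b,e'_b,f'_b$. The matrix $T$ has eight groups of $k$ columns:

| Group | $1$ | $2$ | $3$ | $4$ | $1'$ | $2'$ | $3'$ | $4'$ |
|---|---|---|---|---|---|---|---|---|
| Columns | $e_b+\eta x$ | $u_b$ | $f_b$ | $v_b$ | $e'_b$ | $u'_b$ | $f'_b$ | $v'_b$ |

On the four-cycle with excluded pairs $(1,3)$ and $(2,4)$, assign groups $a$ and $a'$ to vertex $a$. The blocks have size $2k$, and $T^{\mathrm T}T$ is sparse.

Let $W=\sum_bW_b$, where $W_b=x\circ f'_b+e_b\circ e'_b+f_b\circ f'_b$. The angle subtraction formulas give
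$$u_b\circ v'_b-v_b\circ u'_b=\cos h\,(e_b\circ f'_b-f_b\circ e'_b)-\sin h\,(e_b\circ e'_b+f_b\circ f'_b),$$
and therefore
$$\eta W_b=(e_b+\eta x)\circ f'_b-f_b\circ e'_b-(u_b\circ v'_b-v_b\circ u'_b)/\cos h .\tag{S3}$$
Thus $W=TDT^{\mathrm T}$ with $D$ hollow. With $y=k^{-1/2}\sum_bf'_b$ we have $x^{\mathrm T}Wy=k^{1/2}$.

Next put
$$H=-\sum_bx\circ f'_b+\sum_{a,b}\big(\lambda_{ab}\,e_a\circ e'_b+\mu_{ab}\,f_a\circ f'_b+\eta\,e_a\circ f'_b\big),$$
where
$$\lambda_{ab}+\mu_{ab}=\eta\cot(\theta'_b-\theta_a),\qquad\lambda_{ab}-\mu_{ab}=\eta\cot(\theta'_b+\theta_a).$$
The matrix $H$ only pairs primed with unprimed vectors, so sparsity of $T^{\mathrm T}HT$ requires four families of entries to vanish. Directly, $(e_a+\eta x)^{\mathrm T}Hf'_b=0$ and $f_a^{\mathrm T}He'_b=0$. For the other two,
$$u_a^{\mathrm T}Hv'_b+v_a^{\mathrm T}Hu'_b=\eta\cos(\theta'_b+\theta_a)-(\lambda_{ab}-\mu_{ab})\sin(\theta'_b+\theta_a)=0,$$
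$$u_a^{\mathrm T}Hv'_b-v_a^{\mathrm T}Hu'_b=\eta\cos(\theta'_b-\theta_a)-(\lambda_{ab}+\mu_{ab})\sin(\theta'_b-\theta_a)=0 .$$

As $h\to0$ with $k$ fixed, $\lambda_{ab}$ and $\mu_{ab}$ tend to $1/2$ if $a=b$. They tend to $0$ otherwise, because the angles are distinct. Hence
$$H+W\to\tfrac32\sum_b(e_b\circ e'_b+f_b\circ f'_b),$$
which has norm $3/2$. For small $h$, all hypotheses of Lemma S5 hold.

*Part (a).* A non-decomposable graph has a chordless cycle $i_1,\ldots,i_p$ with $p\ge4$. For the disjoint sets $\{i_1\}$, $\{i_2\}$, $\{i_3\}$ and $\{i_4,\ldots,i_p\}$, the graph $\mathcal H$ of Lemma S4 is the four-cycle. If $n\ge2$, the lower bound follows from Lemmas S5 and S4 with $k=\lfloor n/2\rfloor$. If $n=1$, use (2). The upper bound is Lemma 2.

*Part (b).* Take $k=n$, and regard the eight groups as the vertices of $\mathcal G_{10}-\{0,0'\}$. Its excluded pairs are $(1,3')$, $(3,1')$, $(2,4')$ and $(4,2')$, which are the pairs appearing in (S3). So Lemma S5 applies to this graph with the same $T$, $H$ and $W$.

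The variable $x^{\mathrm T}Tw$ involves only unprimed vertices, and $y^{\mathrm T}Tw$ only primed ones. Under each of $C$, $M$ and $N$, define the first coordinates of $w_0$ and $w_{0'}$ to be these two variables plus independent standard normal errors. Let their other coordinates be independent standard normal.

Because the unprimed and the primed vertices each form a clique, the extended $M$ and $N$ are graphical on $\mathcal G_{10}$, and the extended $C-M$ is hollow. The distance $\Delta(C,N)$ is unchanged. The two new coordinates have variances at most $3$, so the bias is at least $\delta n^{1/2}/9\ge c\min(1,\epsilon n^{1/2})$, with $\delta$ as in Lemma S5. The matching upper bound follows from Lemma 2 and $B^{ij}_n\le2U_n$. $\square$

Corollary 1 follows from Theorems 2 and 4(a), together with $U_n=0$ for complete graphs. $\square$
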